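# SIMGS: INCOMPLETE ORTHOGONAL FACTORIZATION TO A TOLERANCE, WITHOUT INTERMEDIATE FILL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The incomplete orthogonal factorization CIMGS exists for every full rank matrix, but it may compute and then drop of order $n^2$ entries to produce a factor with $O(n)$ entries. We give a randomized algorithm, sketched incomplete modified Gram–Schmidt (SIMGS), which forms none of the dropped entries. For any ordering, and any pattern with at most $s$ entries per row and column, it finds with high probability a factorization $A=QR$ satisfying the defining relations of CIMGS to a tolerance $\epsilon$. In exact arithmetic it costs $O(s\epsilon^{-2}\|Q\|_2)$ sweeps over $A$ and $R$, up to logarithmic factors that include the logarithm of the condition number of $A$. The norm $\|Q\|_2$ is at most a constant times the preconditioned condition number. It is at most $\sqrt3$ when $A^TA$ is an H-matrix, and the time is then nearly linear for fixed $s$ and $\epsilon$. For unit columns, $R$ is the exact CIMGS factor of a matrix within $O(\epsilon s^{3/2})$ of $A^TA$. A second algorithm selects both the ordering and the pattern for a drop tolerance $\tau$. Its factor has $O(\tau^{-2})$ levels, and its time is nearly linear for fixed $\tau$ and bounded growth factor. Finally, computing the exact CIMGS factor is shown to be at least as hard as finding which edges of a graph lie in triangles.

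**Key words.** preconditioner, incomplete orthogonalization, least squares problems, intermediate storage, random sketching, H-matrix

**AMS subject classifications.** 65F08, 65F20, 65F25, 65F50, 68W20

## 1. Introduction

Consider the least squares problem

$$\min_x\|b-Ax\|_2, \tag{1}$$

with $A\in\mathbb R^{m\times n}$ sparse and of full column rank. Given a sparse upper triangular $R$, conjugate gradients (CG) can be applied to the normal equations of $Q=AR^{-1}$. The standard bound on the number of iterations is proportional to $\kappa(Q)=\sigma_{\max}(Q)/\sigma_{\min}(Q)$. Each iteration costs a few *sweeps*, that is, passes over the entries of $A$ and $R$.

Incomplete Cholesky factorization (IC) of $B=A^TA$ is a cheap source of $R$, but it often breaks down. Incomplete Gram–Schmidt methods [11, 20] avoid breakdown by dropping entries of $R$ only. Wang, Gallivan, and Bramley [20] showed that incomplete modified Gram–Schmidt (IMGS) can be carried out on $B$ alone. Their algorithm, CIMGS, performs the same updates as the scheme of Tismenetsky [18].

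The weakness of this scheme is intermediate fill. A dropped entry still takes part in later updates, so it has to be computed. The first two questions left open in [20] ask how this work can be reduced, by symbolic analysis or by reordering. A third asks for a fast way to select the pattern.

The established remedies discard information. Kaporin [12] introduces a second drop tolerance, Scott and Tůma [17] cap the intermediate memory, and Benzi and Tůma [4] drop entries of an inverse factor. These methods are effective in practice, but we know of no bound for them that keeps the Gram–Schmidt relations accurate at nearly linear cost. Recomputing each column of $Q$ by a triangular solve keeps the relations exact, but takes of order $n$ sweeps.

Random sketching offers another way to compress the columns of $A$. Sketched QR factorizations [16, 3] use at least $n$ rows and return a dense factor. Logarithmically many rows suffice to estimate a fixed list of inner products. In IMGS, however, each vector depends on earlier estimates, and hence on the sketch. Adding noise is a known defense against such dependence [10], and it has been used in minimum degree ordering [9]. It protects $T$ adaptive queries with about $\sqrt T$ rows, which is essentially optimal for arbitrary queries [1, 8]. For IMGS this gives about $\sqrt n$ sweeps.

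We show that, for bounded row and column counts and a fixed tolerance, about $\|Q\|_2$ sweeps are enough. Since the columns of $Q$ have nearly unit length, $\|Q\|_2=O(\kappa(Q))$. Up to logarithmic factors, the factorization therefore costs no more than the standard bound for the CG iteration that follows it. The reason is that the queries made by Gram–Schmidt cannot concentrate in any direction unless the columns of $Q$ do. The idea of charging for overlap among queries, instead of for their number, was used for cardinality sketches by Cohen, Singhal, and Stemmer [7].

Section 2 presents the algorithm and its cost. Section 3 relates its output to CIMGS and treats H-matrices and M-matrices. Section 4 gives the drop tolerance version and the hardness of exact factorization. All results assume exact arithmetic and a source of Gaussian random numbers.

## 2. The SIMGS algorithm and its properties

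All norms are 2-norms. We scale $A$ so that its columns satisfy $\|a_j\|\le1$, and suppose that a positive integer $\ell$ with $\sigma_{\min}(A)\ge2^{-\ell}$ is known. Zero rows of $A$ are removed.

As in [20], the drop set $P$ is a set of positions $(k,j)$ with $k<j$. The other positions with $k\le j$ are *retained*. Let $N_j=\{k\le j:(k,j)\notin P\}$, and let $s$ bound the number of retained positions in each row and column.

For an upper triangular $R$ with positive diagonal, put $Q=AR^{-1}$ and

$$a_j^{(k)}=a_j-\sum_{i\le k}r_{ij}q_i=\sum_{i>k}r_{ij}q_i .$$

We call $R$ an *$\epsilon$-factor* if it vanishes on $P$ and

$$\big|\,\|q_j\|^2-1\big|\le\epsilon\qquad\text{for all } j, \tag{2}$$

$$r_{kj}\,q_k^Ta_j^{(k)}\ge0\qquad\text{for all }k<j, \tag{3}$$

$$|q_k^Ta_j^{(k)}|\le\epsilon\|a_j^{(k)}\|\qquad\text{for all retained }(k,j),\ k<j. \tag{4}$$

For $\epsilon=0$ these relations define the IMGS factor, which equals the CIMGS factor [20, Theorem 2]. Condition (4) measures the error against the column that remains after the projection, however small that column is. Condition (3) says that no projection overshoots. It implies

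$$\|a_j^{(k-1)}\|^2\ge\|a_j^{(k)}\|^2+r_{kj}^2\|q_k\|^2. \tag{5}$$

The algorithm works on $Z=SA$, where $S\in\mathbb R^{p\times m}$ has independent $N(0,1/p)$ entries and need not be stored. It reads $Z$ only through the function

$$\operatorname{est}(z)=\|z\|^2+9\sigma\xi .$$

Here $\xi$ is a new standard normal variable at each call, and $\sigma$ is specified below. Let $\eta=\epsilon/40$. The instruction *rescale* means the following: set $y=\operatorname{est}(z_j/\lambda)$, and while $y<1/5$ and $\lambda>2^{-\ell}$, halve $\lambda$ and recompute $y$.

```
Algorithm [R] = SIMGS[A, P, p]
begin
    Z = SA,  R = 0
    for j = 1, 2, ..., n
        λ = 1
        for k in N_j with k < j, in increasing order
            repeat
(1)             c = [ est(z_k + z_j/λ) - est(z_k - z_j/λ) ] / 4
(2)             θ = sign(c) max(|c| - 7η, 0)
(3)             r_kj = r_kj + λθ,   z_j = z_j - λθ z_k
(4)             rescale
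            until step 4 leaves λ unchanged
        endfor
(5)     rescale
(6)     r_jj = λ sqrt(max(y, 1/5)),   z_j = z_j / r_jj
    endfor
end
```

Whatever the estimates are, $R$ has a positive diagonal. Each column has at most $\ell$ halvings, and so makes at most $4(s+\ell)$ calls to est.

The algorithm can also resume from a given set of leading columns of $R$. Their vectors $z_j=Sq_j$ are then obtained by forward substitution. Resuming with larger sketches lets us find a suitable $p$ without knowing $\|Q\|$.

**THEOREM 1.** *Let $0<\epsilon,\delta\le1/2$ and $\Lambda=\log(n\ell/(\epsilon\delta))$. For every $A$ and $P$ as above, SIMGS with resumption has the following properties with probability at least $1-\delta$. It returns an $\epsilon$-factor $R$, and it uses*

$$O\big(p\,[\operatorname{nnz}(A)+n(s+\ell)]\big)$$

*operations and $O(np+m)$ storage beyond $A$ and $R$. Here*

$$p=O\big(\epsilon^{-2}\sqrt{s(s+\ell)}\;\|Q\|\,\Lambda+\Lambda\log^2n\big),$$

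*and $Q=AR^{-1}$ belongs to the factor returned.*

The proof uses two lemmas. The first gives a condition under which a sketch remains accurate for queries that depend on its earlier answers. The second bounds the overlap of the queries made by SIMGS.

**LEMMA 2.1.** *Let $0<\alpha,\delta<1$ and $K\ge1$. Suppose that*

$$L=\ln(10dpT/\delta),\qquad \sigma=\frac{\alpha}{4\sqrt L},\qquad p\ge4000\,\alpha^{-2}\sqrt K\,L .$$

*Let $g_1,\dots,g_p\in\mathbb R^d$ and $\xi_1,\dots,\xi_T\in\mathbb R$ be independent standard Gaussians. Let*

$$y_t=\frac1p\sum_{i=1}^p(g_i^Tv_t)^2+\sigma\xi_t,$$

*where $v_t$ is a function of $y_1,\dots,y_{t-1}$. With probability at least $1-\delta$, the bound $|y_t-\|v_t\|^2|\le\alpha$ holds for every $t\le T$ such that*

$$\max_{u\le t}\|v_u\|\le1\quad\text{and}\quad\sum_{u\le t}v_uv_u^T\preceq KI. \tag{6}$$

*Proof.* We use two published inequalities.

(a) Suppose $g$ has density proportional to $e^{-g^TMg/2}f(g)$, with $M$ positive definite and $f$ even and log-concave. Then every even moment of $v^Tg$ is at most the corresponding moment of $N(0,v^TM^{-1}v)$ [5, Theorem 5.1].

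(b) Suppose symmetric $d\times d$ matrices $M_t$ are determined by the past and satisfy $\sum M_t^2\preceq KI$. Suppose each $\xi_t$ is standard normal and independent of the past. Then $\max_t\|\sum_{u\le t}\xi_uM_u\|\ge x$ has probability at most $2de^{-x^2/(2K)}$. This is [19, Theorem 2.3], applied with $\mathbb Ee^{\theta\xi M}=e^{\theta^2M^2/2}$.

Replace all queries by zero from the first failure of (6) onward. We may then assume that (6) always holds. Put $\beta=\alpha/20$ and $\nu=p\sigma\ge1000\sqrt{KL}/\alpha$.

*The conditional law of one row.* Let $\mathcal F_{it}$ be generated by $y_1,\dots,y_{t-1}$ and all $g_l$ with $l\ne i$. For $u<t$, the number

$$c_{iu}=py_u-\sum_{l\ne i}(g_l^Tv_u)^2=(g_i^Tv_u)^2+\nu\xi_u$$

is $\mathcal F_{it}$-measurable. Fixing the answers fixes the queries. Bayes' formula therefore shows that the density of $g_i$ given $\mathcal F_{it}$ is proportional to $e^{-V}$, where

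$$V(g)=\tfrac12g^T(I-D_{it})g+\frac1{2\nu^2}\sum_{u<t}(g^Tv_u)^4,\qquad D_{it}=\frac2{\nu^2}\sum_{u<t}c_{iu}v_uv_u^T .$$

Let $H_{it}\in\mathcal F_{it}$ be the event $\|D_{it}\|\le\beta$. Write $\mathbb E'$ for expectation given $\mathcal F_{it}$. On $H_{it}$, inequality (a) gives, for $\|v\|\le1$,

$$\mathbb E'(g_i^Tv)^2\le\frac{\|v\|^2}{1-\beta},\qquad \mathbb E'e^{(g_i^Tv)^2/4}\le\frac32 . \tag{7}$$

Integration by parts gives $\mathbb E'[(g_i^Tv)(v^T\nabla V)]=\|v\|^2$. It also gives

$$\mathbb E'(v^T\nabla V)^2=v^T(I-D_{it})v+\frac6{\nu^2}\sum_{u<t}(v^Tv_u)^2\,\mathbb E'(g_i^Tv_u)^2\le(1+2\beta)\|v\|^2,$$

because $8K/\nu^2\le\beta$. By the Cauchy–Schwarz inequality, $\mathbb E'(g_i^Tv)^2\ge\|v\|^2/(1+2\beta)$. Hence, on $H_{it}$,

$$\big|\mathbb E'(g_i^Tv_t)^2-\|v_t\|^2\big|\le2\beta. \tag{8}$$

*The events $H_{it}$ are likely.* Let $\mathcal B$ be the event that at least one of the following occurs:

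- some partial sum of $\sum\xi_uv_uv_u^T$ has norm above $\sqrt{20KL}$;
- for some $i$ and $t$, the event $H_{it}$ holds and $(g_i^Tv_t)^2>40L$.

By (b) and (7), $\Pr(\mathcal B)\le(2d+2pT)e^{-10L}\le e^{-9L}$.

Outside $\mathcal B$, every $H_{it}$ holds and every $(g_i^Tv_t)^2\le40L$. This follows by induction on $t$, since the bounds for $u<t$ give

$$\|D_{it}\|\le\frac{2\sqrt{20KL}}\nu+\frac{80KL}{\nu^2}\le\beta .$$

*Averaging over the rows.* Fix $t$ and put

$$X_i=\min\{(g_i^Tv_t)^2,40L\}-\|v_t\|^2 .$$

On $H_{it}$, (7) shows that the truncation changes the conditional mean by at most $8e^{-10L}\le\beta$. So $|\mathbb E'X_i|\le3\beta$ by (8). Also $\mathbb E'e^{|X_i|/4}\le2$.

Let $\theta=\pm\alpha/200$. Use $e^x\le1+x+x^2e^{|x|}/2$ and $x^2\le35e^{|x|/8}$ to obtain

$$\mathbb E'e^{\theta X_i}\le1+3\beta|\theta|+40\theta^2\quad\text{on }H_{it}.$$

Off $H_{it}$ we still have $e^{\theta X_i}\le e^L$.

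Let $\mathcal G_i$ be generated by $y_1,\dots,y_{t-1},g_1,\dots,g_i$, and let $\pi_i=\Pr(H_{it}^c\mid\mathcal G_{i-1})$. Then $X_i$ is $\mathcal G_i$-measurable and $\mathcal G_{i-1}\subseteq\mathcal F_{it}$. Successive conditioning gives

$$\mathbb E\exp\Big(\theta\sum_iX_i-p(3\beta|\theta|+40\theta^2)-e^L\sum_i\pi_i\Big)\le1 .$$

By Markov's inequality, $e^L\sum\pi_i>1$ has probability at most $pe^{-8L}$. Moreover,

$$p\big(|\theta|\alpha/2-3\beta|\theta|-40\theta^2\big)=\frac{3p\alpha^2}{4000}\ge3L .$$

Thus $|\sum X_i|>p\alpha/2$ has probability at most $pe^{-8L}+2e^{1-3L}$.

Finally, $|\sigma\xi_t|>\alpha/2$ has probability at most $2e^{-2L}$. Outside $\mathcal B$ no truncation takes place. Summing over $t$ and adding $\Pr(\mathcal B)$ bounds the failure probability by $10pTe^{-L}\le\delta$. □

Every call made by SIMGS has the form $\operatorname{est}(Sv)$, where $v\in\operatorname{range}(A)$ is determined by the earlier answers. The call is *accurate* if it returns $\|v\|^2$ to within $\eta$. Column $j$ is *good* if it satisfies (3), (4), and $|\|q_j\|^2-1|\le5\eta$.

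**LEMMA 2.2.** *Suppose columns $1,\dots,j-1$ are good. As long as the calls for column $j$ have been accurate, the next query satisfies $\|v\|\le3$. If all these calls are accurate, then column $j$ is good and its queries satisfy*

$$\sum vv^T\preceq20(s+\ell)\sum_{i\in N_j}q_iq_i^T. \tag{9}$$

*Proof.* Let $a$ be the current column, so that $z_j=Sa$, and put $w=a/\lambda$. We show that $\|w\|\le1$ throughout. This holds initially, and it bounds the queries $w$ and $q_k\pm w$ by 3.

Since $a=Ax$ for a vector with $x_j=1$, we always have $\|a\|\ge2^{-\ell}$. A halving occurs only when $\|w\|^2<1/5+\eta<1/4$, so it preserves $\|w\|\le1$. If $\lambda=2^{-\ell}$, then $\|w\|\ge1$. Every rescaling therefore ends with $y\ge1/5$, and so with $\|w\|\ge1/3$.

In steps 1–3 put $t=q_k^Tw$. Then $|c-t|\le\eta/2$ and $|t|\le1.1$. If $\theta=0$, then $|t|\le7.5\eta$. If $\theta>0$, then $t-\theta\in[6.5\eta,7.5\eta]$, and the new inner product is

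$$t'=t-\theta\|q_k\|^2\in[\eta,13\eta]. \tag{10}$$

In this case $\|w-\theta q_k\|^2=\|w\|^2-\theta(t+t')\le\|w\|^2$. The case $\theta<0$ is symmetric.

Thus $\|w\|\le1$ is preserved and $q_k^Ta$ never changes sign. Every increment of $r_{kj}$ has that sign, which proves (3). When the repeat loop ends, $|q_k^Tw|\le13\eta\le\epsilon\|w\|$, which proves (4). Step 6 gives $\|q_j\|^2=\|w\|^2/y$, and this is within $5\eta$ of one.

At any moment $a=\sum_{i\in N_j}c_iq_i$, where $c_i$ is the amount still to be added to $r_{ij}$ and $c_j=r_{jj}$. For $i<j$ the sign property gives $c_i\,q_i^Ta_j^{(i)}\ge0$. The argument for (5) then yields $(1-5\eta)\sum c_i^2\le\|a\|^2\le\lambda^2$. By the Cauchy–Schwarz inequality, each query $v\in\{w,q_k\pm w\}$ satisfies

$$(v^Tx)^2\le5\sum_{i\in N_j}(q_i^Tx)^2\qquad\text{for all }x.$$

There are at most $4(s+\ell)$ queries, and (9) follows. □

*Proof of Theorem 1.* Let $Q_j$ consist of the first $j$ columns of $Q$. We make runs with a parameter $\gamma=1,2,4,\dots$. Each run draws a new sketch and resumes from a set of good leading columns, initially empty.

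Choose $p$ and $\sigma$ from Lemma 2.1 with

$$d=n,\qquad T=4n(s+\ell),\qquad\alpha=\eta/9,\qquad K=7\gamma^2s(s+\ell),$$

and with failure probability of order $\delta/\log(2n)$. We apply that lemma in $\operatorname{range}(A)$ to the vectors $v/3$, and assume that its conclusion holds.

We claim that column $j$ is good whenever $\|Q_{j-1}\|\le\gamma$. Proceed by induction on $j$ and on the calls within column $j$. Each index lies in at most $s$ of the sets $N_i$. By (9), the queries of the columns already completed in this run satisfy

$$\sum vv^T\preceq20s(s+\ell)\,Q_{j-1}Q_{j-1}^T\preceq20s(s+\ell)\gamma^2I .$$

The queries of column $j$, including the next one, add at most $36(s+\ell)I$. After division by 9 the total is at most $KI$. So the next call is accurate, and Lemma 2.2 proves the claim.

After a run we use the power method to obtain numbers $\mu_j$ with $\|Q_j\|/2\le\mu_j\le\|Q_j\|$. Specifically, take $\mu_j=\|(Q_j^TQ_j)^hx\|^{1/(2h)}$ for a new random unit vector $x$. The component of $x$ along a leading singular vector is below $u$ with probability at most $u\sqrt n$. Hence $h=O(\Lambda)$ makes all the estimates needed below valid with probability at least $1-\delta/2$.

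If $\mu_n\le\gamma/2$, then $\|Q\|\le\gamma$. All columns are good, and we stop.

Otherwise put $\mu_0=0$ and use bisection to find $j$ with $\mu_{j-1}\le\gamma/2<\mu_j$. By the claim, the first $j$ columns are good. We keep them, together with all columns kept earlier, and double $\gamma$.

Kept columns never change. A run with parameter $2\gamma$ therefore occurs only if the final $Q$ has $\|Q\|>\gamma/2$. So the last parameter is at most $4\|Q\|$. Good columns form a matrix of norm at most $\sqrt{2n}$, so there are $O(\log(2n))$ runs.

A run costs $O(p[\operatorname{nnz}(A)+n(s+\ell)])$ operations, and the values of $p$ grow geometrically. The norm estimates add $O(\Lambda\log^2(2n))$ sweeps in total. These bounds prove the theorem. □

By (2), $\sigma_{\min}(Q)\le\sqrt{1+\epsilon}$. Hence

$$\|Q\|\le\sqrt{1+\epsilon}\,\min\{\kappa(Q),\sqrt n\},$$

which gives the comparison with CG stated in the introduction. If a bound $\gamma$ on $\|Q\|$ is known in advance, one run suffices and the rows of $A$ are read only once.

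## 3. Relations between SIMGS and CIMGS

A step of CIMGS splits the scaled pivot row into a retained part $r$ and a dropped part $u$. It then subtracts $rr^T+ru^T+ur^T$ from the trailing matrix. We first show that the error due to sketching enters in the same way as the dropped entries do. The singular value estimate below is of the kind introduced by Kaporin [12].

**THEOREM 2.** *Let $R$ be an $\epsilon$-factor with $\epsilon\le1/2$. Then*

$$B=R^TR+R^T(U+F)+(U+F)^TR, \tag{11}$$

*where $U$ is supported on $P$, $F$ is supported on the retained positions, and $|f_{kj}|\le2\epsilon$. CIMGS with drop set $P$, applied to*

$$B'=B-R^TF-F^TR,$$

*produces exactly $R$, and $\|B'-B\|\le6\epsilon s^{3/2}$. The singular values of $Q$ lie in $[(1+2\omega)^{-1},\,1+2\omega]$, where*

$$\omega=\frac{\|U\|+2\epsilon s}{\sigma_{\min}(A)} .$$

*Proof.* Let $X$ be the upper triangular matrix with $X+X^T=Q^TQ-I$, and put $W=XR$. Then $B=R^TR+R^TW+W^TR$ and

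$$w_{kj}=q_k^Ta_j^{(k)}+\tfrac12(\|q_k\|^2-1)r_{kj}. \tag{12}$$

Let $U$ and $F$ be the parts of $W$ on and off $P$. By (5), $\|a_j^{(k)}\|\le1$ and each column of $R$ has norm at most $\sqrt2$. Hence $|f_{kj}|\le2\epsilon$. The row and column counts give $\|F\|\le2\epsilon s$ and $\|R\|\le\sqrt{2s}$, and these bound $\|B'-B\|$.

Now $B'=R^TR+R^TU+U^TR$. Its first row is $r_{11}$ times the first row of $R+U$. The first CIMGS step therefore retains the first row of $R$ and drops the first row of $U$. It leaves a trailing matrix of the same form, so induction shows that CIMGS returns $R$.

Finally, (11) gives

$$\big|\,\|Ax\|^2-\|Rx\|^2\big|\le2\omega\|Rx\|\,\|Ax\| .$$

Both $\|Ax\|/\|Rx\|$ and its reciprocal are thus at most $\omega+\sqrt{1+\omega^2}\le1+2\omega$. □

This is a backward error statement. An $\epsilon$-factor need not be close to the exact factor of $B$. It can also be a much worse preconditioner when the dropped entries are far smaller than $\epsilon$. The bound for $\omega$ suggests choosing $\epsilon s$ comparable to $\|U\|$.

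For exact IMGS and M-matrices, $\|Q\|^2\le2$ is known [20, Theorem 4]. Condition (3) lets this bound survive inexact projections, and on a larger class. For a symmetric matrix $G$, let $\mathcal M(G)$ have the diagonal of $G$ and off-diagonal entries $-|g_{ij}|$. The matrix $\mathcal M(B)$ is positive semidefinite if $B$ is an H-matrix, and also if each row of $A$ has at most two nonzeros.

**THEOREM 3.** *Suppose $\mathcal M(B)$ is positive semidefinite and $R$ satisfies (2) and (3). Then $\|Q\|^2\le2(1+\epsilon)$. Moreover, at every stage of the factorization the unfinished columns form a matrix of norm at most $\sqrt2$.*

*Proof.* Let $G$ be the Gram matrix of all current columns, finished or not. We show that $\mathcal M(G)$ stays positive semidefinite. Positive column scaling preserves this property.

Suppose $r$ times column $k$ is subtracted from column $j$, giving the Gram matrix $G'$. Condition (3) says $r(g_{kj}-rg_{kk})\ge0$. Put

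$$E=I+|r|e_ke_j^T,\qquad M'=E^T\mathcal M(G)E .$$

Direct calculation gives $m'_{jj}=g'_{jj}$ and $m'_{kj}=-|g'_{kj}|$. For $i\ne j,k$ it gives

$$m'_{ij}=-|g_{ij}|-|r||g_{ik}|\le-|g'_{ij}| .$$

The remaining entries are unchanged. Hence $x^T\mathcal M(G')x\ge|x|^TM'|x|\ge0$.

Positive semidefiniteness of $\mathcal M(G)$ implies $x^TGx\le2\sum g_{ii}x_i^2$. Both assertions now follow from (2) and (5). □

For these matrices Theorem 1 needs only $O(\epsilon^{-2}(s+\ell)\Lambda)$ sketch rows in a single run, in every ordering. For M-matrices the quality of the factor can also be bounded in advance.

**THEOREM 4.** *Let $B$ be an M-matrix, and let $C$ be the part of its complete Cholesky factor that lies on $P$. Every $\epsilon$-factor with $\epsilon\le1/2$ satisfies*

$$\kappa(Q)\le\sqrt3\left(1+\frac{3\|C\|+4\epsilon s}{\sigma_{\min}(A)}\right).$$

*Proof.* Let $B^{(k)}$ be the Gram matrix of the vectors $a_i^{(k)}$, $i>k$. At step $k$ put

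$$t_i=q_k^Ta_i^{(k-1)},\qquad d_i=q_k^Ta_i^{(k)}=t_i-r_{ki}\|q_k\|^2 .$$

By (3), $d_i$ lies between $0$ and $t_i$. The components orthogonal to $q_k$ do not change, so

$$b_{ij}^{(k)}=b_{ij}^{(k-1)}-\frac{t_it_j-d_id_j}{\|q_k\|^2}. \tag{13}$$

By induction, $t_i\le d_i\le0$, and the off-diagonal entries are nonpositive and nonincreasing in $k$.

Since $d_id_j\ge0$, the matrix $B^{(k)}$ is entrywise at least the Schur complement of the first pivot in $B^{(k-1)}$. Among positive definite M-matrices, the expression $b_{ij}-b_{ki}b_{kj}/b_{kk}$ is nondecreasing in each entry. A second induction therefore shows that $B^{(k)}$ is entrywise at least the $k$th Schur complement of $B$.

For $(k,j)\in P$ it follows that

$$|u_{kj}|=\|q_k\|\,\frac{|b^{(k-1)}_{kj}|}{\sqrt{b^{(k-1)}_{kk}}}\le\sqrt{1+\epsilon}\,|c_{kj}| .$$

The entries of $C$ have one sign, so $\|U\|\le\sqrt{1+\epsilon}\,\|C\|$. Theorems 2 and 3 complete the proof. □

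## 4. Dynamic patterns and the cost of accuracy

### 4.1. Selecting the pattern and the ordering

In the experiments of [20], a drop tolerance was usually more efficient than a static pattern. Dynamic CIMGS must, however, compute an entry before it can decide to drop it. We now avoid this by letting the algorithm choose the column order. Nearly orthogonal columns become pivots together, as in the multilevel method of Li and Saad [14]. Large inner products are located by sketching a matrix product, as in Pagh [15].

In this subsection $\tilde O$ hides powers of $\log(n/(\tau\delta))$. We use the following standard result [6, 13]. For $0<\phi<1$, there is a random linear map with $\tilde O(\phi^{-2})$ rows and a decoder with cost $\tilde O(\phi^{-2})$. From the image of any fixed $x\in\mathbb R^n$, the decoder returns a vector $\hat x$ with $O(\phi^{-2})$ nonzeros and $\|x-\hat x\|_\infty\le\phi\|x\|$. Its failure probability can be made any fixed power of $\tau\delta/n$.

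The algorithm keeps an ordered list of finished columns, called pivots, which is initially empty. It repeats the following round, with $\eta=\tau/40$ and new random numbers, until every column is finished. Here $a_j$ denotes the current value of column $j$.

1. For each unfinished $j$, find $\lambda_j>0$ such that $q_j=a_j/\lambda_j$ satisfies $|\|q_j\|^2-1|\le5\eta$.
2. Find a sparse array $(c_{kj})$ with $|c_{kj}-q_k^Ta_j|\le\eta/2$ for all $k$ and all unfinished $j$.
3. Visit each unfinished column $j$ once. Among the pivots listed after the last one used by $j$, find the first $k$ with $|c_{kj}|\ge\tau/2$.
   - If there is one, set $r_{kj}=\operatorname{sign}(c_{kj})(|c_{kj}|-7\eta)$ and replace $a_j$ by $a_j-r_{kj}q_k$.
   - If there is none, set $r_{jj}=\lambda_j$ and append $j$ to the list.

The vectors $a_j$ and $q_k$ are held implicitly through $A$ and $R$.

Let the growth factor $\rho$ be the largest norm of the matrix of unfinished columns at the start of a round, or 1 if that is larger. Each such matrix is $Q$ times a matrix obtained by deleting entries and columns of $R$. Hence $\rho\le\max\{1,\|Q\|\,\|\,|R|\,\|\}$. Under the hypothesis of Theorem 3, $\rho\le\sqrt2$.

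**THEOREM 5.** *Let $A$ have full rank and columns of norm at most one, and let $0<\tau,\delta\le1/2$. With probability at least $1-\delta$, the following statements hold for the order and factor produced.*

(i) *Conditions (2) and (3) hold with $\epsilon=\tau$, and $|q_k^Ta_j^{(k)}|\le\tau$ for all $k<j$.*

(ii) *Every nonzero off-diagonal entry of $R$ has modulus at least $\tau/4$. Each column has at most $18\tau^{-2}$ such entries.*

(iii) *$R$ is block upper triangular with at most $1+18\tau^{-2}$ diagonal blocks, each of which is a diagonal matrix.*

(iv) *The cost is $\tilde O\big(\rho^2\tau^{-4}[\operatorname{nnz}(A)+n\tau^{-2}]\big)$ operations.*

*Proof.* Suppose first that steps 1 and 2 always succeed. A pivot appended during a round was not modified in that round, so its entries $c_{kj}$ remain valid. Each column meets the pivots in the order of the list.

If column $j$ passes over pivot $k$, then $|q_k^Ta_j^{(k)}|\le\tau/2+\eta/2\le\tau$. If it uses pivot $k$, the calculation (10) applies with $\lambda=1$. It gives (3) and $|q_k^Ta_j^{(k)}|\le13\eta\le\tau$. This proves (i).

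A stored off-diagonal entry has modulus at least $\tau/2-7\eta\ge\tau/4$. By (5), the squares of the entries in a column sum to at most $(1-5\eta)^{-1}\le16/15$. This proves (ii).

In each round, every unfinished column either gains an entry or finishes. There are therefore at most $1+18\tau^{-2}$ rounds. A column that finishes in a given round has used only pivots finished in earlier rounds. Grouping the columns by round proves (iii).

It remains to carry out steps 1 and 2. A product with the matrix of current columns, or with its transpose, costs $O(\operatorname{nnz}(A)+n\tau^{-2})$ by triangular substitution. Step 1 takes $\tilde O(\tau^{-2})$ products with new Gaussian vectors, by the usual chi-squared tail bound.

The rows of the matrix $(q_k^Ta_j)$ have norm at most $1.1\rho$, and the power method supplies an upper bound of this order. We apply the quoted sketch to all rows at once, with $\phi$ of order $\tau/\rho$. This takes $\tilde O(\rho^2\tau^{-2})$ products and $\tilde O(n\rho^2\tau^{-2})$ operations for decoding. Step 3 inspects only the nonzero $c_{kj}$.

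Each sketch is independent of the matrix to which it is applied. A union bound over rows and rounds gives the stated probability, and summing the costs gives (iv). □

Part (iii) does not depend on $\rho$. For every full rank matrix, triangular solves with this factor need only $O(\tau^{-2})$ successive sparse matrix–vector products.

### 4.2. Exact factorization

It is natural to hope that a better symbolic analysis would give the exact factor in nearly linear time. The next theorem shows that this would give a nearly linear algorithm for triangle detection. We know of no such algorithm. The classical bound for a graph with $e$ edges is $O(e^{1.41})$ [2].

**THEOREM 6.** *There is a constant $c$ with the following property. From a graph with $e$ edges one can construct, in $O(e)$ time, a matrix $A$ with $n=O(e)$ columns and a pattern with $s\le3$. The matrix $A$ has $O(n)$ nonzeros, and $B$ is an M-matrix with condition number below 3. For $0\le\epsilon\le n^{-c}$, the nonzero pattern of any $\epsilon$-factor shows which edges lie in triangles.*

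*Proof.* Repeatedly delete vertices of degree below two, since they lie in no triangle. Build a directed acyclic graph from balanced binary trees as follows.

- For each vertex $w$, take a tree directed away from its root, with one leaf $(w,u)$ for each neighbor $u$.
- For each vertex $u$, join the nodes $(w,u)$ by a tree directed toward a root $u^*$.
- From $u^*$, take a tree directed outward, with one leaf $[u,v]$ for each neighbor $v$.

The sinks $[u,v]$ and $[v,u]$ have a common ancestor exactly when $u$ and $v$ have a common neighbor. All in-degrees and out-degrees are at most two, and all paths have length $O(\log n)$.

Number the nodes topologically, with the sinks last. Retain the diagonal, the arcs, and the position joining each pair $[u,v]$, $[v,u]$. Then $s\le3$.

Give $A$ a row $(e_x-e_y)^T/3$ for each arc $(x,y)$. For each node $x$, add $9-\deg x$ rows equal to $e_x^T/3$. Then $B=I-J/9$, where $J$ is the undirected adjacency matrix. So $B$ is an M-matrix with spectrum in $[5/9,13/9]$.

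Let $f<f'$ be paired sinks, and count each node among its own ancestors. The vector $q_f$ is a combination of the columns of $A$ indexed by ancestors of $f$. Likewise $a_{f'}^{(f-1)}$ is a combination of those indexed by ancestors of $f'$.

Suppose the sinks have no common ancestor. Then the two sets are disjoint, and no arc joins them. Hence $q_f^Ta_{f'}^{(f-1)}=0$, and (3) forces $r_{ff'}=0$.

For the converse, take $\epsilon\le1/100$ and use the notation of (13). Since $r_{kk}\le1.01$, we have $|t_j|\ge0.99\,|b_{kj}^{(k-1)}|$. If $(k,i)$ is an arc, then $|t_i|\ge0.11$, and (4) gives $|r_{ki}|\ge0.099$. Also $t_it_j-d_id_j\ge(t_i-d_i)t_j$. Therefore

$$|b_{ij}^{(k)}|\ge|r_{ki}||t_j|\ge\tfrac1{11}|b_{kj}^{(k-1)}|\qquad(j>k,\ j\ne i). \tag{14}$$

Let $x$ be the last common ancestor of $f$ and $f'$. Choose paths from $x$ to the two sinks. They meet only at $x$. Place one marker at $x$ on the first path, and another at the successor of $x$ on the second. The entry joining the markers has modulus at least $1/9$.

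Repeatedly advance the lower-numbered marker along its path. Each move loses at most a factor 11 by (14), and the moduli do not decrease between moves. Since the sinks are numbered last, the markers reach $f$ and $f'$ after $O(\log n)$ moves. Thus $|q_f^Ta_{f'}^{(f-1)}|>n^{-c}$ for a suitable $c$. If $r_{ff'}$ were zero, this would contradict (4). □

In particular, an algorithm whose cost was nearly linear in $n$ and polynomial in $\log(1/\epsilon)$ would also find these triangles in nearly linear time.

### 4.3. Comparison of costs

Let $n$ be even, and consider the graph with edges $(i,i+1)$ and $(i,n+1-i)$. Form $A$ from it as in Theorem 6, and retain the diagonal and the edges. Inequality (14) shows that CIMGS creates a nonzero in every position $(k,j)$ with $n+1-j<k<j-1$. Each of these feeds into the retained entry $(j-1,j)$. CIMGS thus computes about $n^2/4$ entries for a factor with $O(n)$ entries, and none of them is symbolically unnecessary. For fixed $\epsilon$, Theorems 1 and 3 give an $\epsilon$-factor of this matrix in $n\operatorname{polylog}n$ operations.

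## 5. Conclusion

The intermediate fill of CIMGS can be avoided once the Gram–Schmidt relations are required only to a tolerance. For a fixed tolerance and bounded row and column counts, any ordering can be handled in about $\|Q\|$ sweeps. Up to logarithmic factors, this is within the standard bound for one preconditioned CG solve, and it is nearly linear time for H-matrices. If the algorithm may reorder, it can also select the pattern for a fixed drop tolerance, in nearly linear time when the growth factor is bounded. Exact factorization, in contrast, is at least as hard as triangle detection.

The results are asymptotic. The constants proved here are large, rounding errors have not been analyzed, and no numerical tests are reported. A practical code would probably store the largest intermediate entries and sketch only the rest, so that the sketching error shrinks with the amount discarded.

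Two theoretical questions remain. One is whether the factors $\|Q\|$ and $\rho$ can be removed from the cost bounds. The other is whether a drop tolerance can be applied in nearly linear time when the ordering is prescribed.
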